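# Centroid Core-Sets and the Densest-kPoints Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points $P$ in $\Re^d$, the Densest-kPoints problems ask for the $k$ points that lie most tightly around a center. Tightness is measured by the sum of squared distances (Mean), the largest distance (Center), or the sum of distances (Median). Ding, Ma, and Yang [6] obtained $(1+\epsilon)$-approximations in time $n^{O(1/\epsilon)}$ for the first two versions and $n^{O(1/\epsilon^4)}$ for the third, using three different core-set theorems.

In this report, we replace all three by one lemma: for every point $c$, some average of $m$ points of $P$ is at most $1+\frac1m$ times as far as $c$ from *every* point of $P$. Its proof consists of one exchange and the Cauchy–Schwarz inequality. The theorem of [6] follows by trying all such averages, and the running time for the Median version improves to $n^{O(1/\epsilon)}$.

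## 1 Introduction

Finding one tight group in a data set, while discarding the other points as outliers, is a basic clustering task. Formally, for a finite set $C\subseteq\Re^d$ and a point $x\in\Re^d$, let $\mathrm{cost}(C,x)$ be one of the following, where $\|\cdot\|$ is the Euclidean norm.

For Densest-kPoints-Mean,
$$\mathrm{cost}(C,x)=\sum_{p\in C}\|p-x\|^2 .$$

For Densest-kPoints-Center,
$$\mathrm{cost}(C,x)=\max_{p\in C}\|p-x\| .$$

For Densest-kPoints-Median,
$$\mathrm{cost}(C,x)=\sum_{p\in C}\|p-x\| .$$

The input is a set $P$ of $n\ge2$ points and an integer $1\le k\le n$. We seek a $k$-subset $C\subseteq P$ minimizing $\mathrm{var}(C)=\min_{x\in\Re^d}\mathrm{cost}(C,x)$, and we call the minimum OPT. For a tuple $S=(p_1,\dots,p_m)$, in which points may repeat, $\mathrm{avg}(S)=\frac1m\sum_i p_i$ is its *centroid*. Throughout, $0<\epsilon\le1$. Running times count arithmetic operations, comparisons and square roots. We display the factor $d$, which the bounds in [6] suppress.

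**Outline and Contributions.** Our subject is the main theorem of [6] (Theorem 4.4 there), the approximation scheme quoted in the abstract. Section 2 reviews the earlier routes to it, and Section 3 recalls its motivation from Binary Quadratic Programming. The new proof is Sections 4.1 and 4.2, which can be read directly after the definitions above. Section 4.3 is an independent supplement that recovers the randomized bounds of [6] for large $k$. Section 5 lists some remaining questions.

## 2 A Survey: Finding Centers using Core-Sets

Once a center is fixed, the best $k$ points are the $k$ nearest ones. The difficulty is therefore to produce a short list of candidate centers containing a good one. The results in this section are for comparison and credit. None is used in our proofs.

### 2.1 Core-sets for a single cost function

The proof in [6] combines three constructions.

* **Mean.** Inaba, Katoh, and Imai [7] show, by a short variance computation, that the centroid of $O(1/\epsilon)$ random points of a cluster is a good center.
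* **Center.** Bădoiu, Har-Peled, and Indyk [3] repeatedly add a far point and recompute the minimum enclosing ball. The analysis uses a half-space property of such balls and a recurrence for the radius. The exponent $O(1/\epsilon)$ comes from the sharper analysis of Bădoiu and Clarkson [1].
* **Median.** It is shown in [3] that the flat spanned by $O(\epsilon^{-3}\log\frac1\epsilon)$ random points contains a good center with constant probability. This center is then located by guessing a distance scale and building grids in the flat.

Shenmaier also gave approximation schemes for the Mean version [9] and the Center version [10].

### 2.2 One candidate set for all cost functions

The work closest to ours is Shenmaier's on *$(1+\epsilon)$-collections* [11, 12]; see the summary in [13]. Such a collection contains, for every $c\in\Re^d$, a point $x$ with $\|p-x\|\le(1+\epsilon)\|p-c\|$ for all $p\in P$. The idea of treating all cost functions through this property is his. For fixed $\epsilon$, he constructs collections of size $O(n^{\lceil\log_2(2/\epsilon)/\epsilon\rceil})$, by an iterative approximation of $c$ that is then discretized. He also proves a worst-case lower bound of $\Omega(n^{\lfloor 1/(16\epsilon)+1\rfloor})$.

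Because of the logarithm in the exponent, this construction does not give the bounds of [6] for the Mean and Center versions. Lemma 4.1 below removes the logarithm, and it needs neither iteration nor discretization.

Our technique has precedents too. Choosing an extremal configuration and exchanging one point is how Bárány proves the colorful Carathéodory theorem [4]. Bădoiu and Clarkson use exchanges to get optimal core-sets for balls [2]. Equal-weight averages appear in Maurey's approximate Carathéodory theorem [8], but there the error is additive and depends on the size of the whole set. What we add is a potential for which a single exchange bounds the relative error at every point.

## 3 Densest k-Points and Binary Quadratic Programming

The BQP problem is to maximize $z^TQz$ over $z\in\{0,1\}^n$ with $\sum_i z_i=k$. We may take $Q$ symmetric, and $k\ge2$ since $k=1$ is trivial. We recall the Gram matrix argument of [6], with a different treatment of the diagonal. In the Mean version, expanding squares gives
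$$\mathrm{var}(C)=\sum_{p\in C}\|p\|^2-\frac1k\Big\|\sum_{p\in C}p\Big\|^2=\frac1{2k}\sum_{p,q\in C}\|p-q\|^2 .$$
The last expression makes the Mean version a BQP with $q_{ij}=-\|p_i-p_j\|^2$.

Conversely, given $Q$, put $a_{ii}=0$ and $a_{ij}=q_{ij}+\frac{q_{ii}+q_{jj}}{2(k-1)}$ for $i\ne j$. Then $z^TAz=z^TQz$ for feasible $z$. For $\mu>\max_i\sum_j|a_{ij}|$, the matrix $A+\mu I$ is positive definite, so it is the Gram matrix of some points $p_1,\dots,p_n$. The set $C=\{p_i:z_i=1\}$ has
$$\mathrm{var}(C)=(k-1)\mu-\frac1k\,z^TQz .$$

**Fact 3.1 ([6])** *As exact optimization problems, BQP and Densest-kPoints-Mean reduce to each other.*

This reduction shifts the objective. The approximation ratios below, like those proved in [6], refer to $\mathrm{var}(C)$ and not to $z^TQz$.

## 4 Approximation Algorithms using Centroids

### 4.1 A core-set for all three versions

By the triangle inequality, moving a center $c$ to its nearest input point at most doubles its distance to any input point. This is the case $m=1$ of our lemma. For larger $m$, we choose points that are both near $c$ and balanced around $c$.

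**Lemma 4.1** *For every $c\in\Re^d$ and every integer $m\ge1$, there is a tuple $S\in P^m$ whose centroid $x=\mathrm{avg}(S)$ satisfies*
$$\|p-x\|\le\Big(1+\frac1m\Big)\|p-c\|\qquad\text{for all }p\in P .$$

**Proof.** Translate so that $c=0$, and choose $S=(p_1,\dots,p_m)\in P^m$ minimizing
$$\|p_1+\dots+p_m\|^2+\|p_1\|^2+\dots+\|p_m\|^2 .$$
Fix $p\in P$. Replacing $p_i$ by $p$ cannot decrease this quantity, so
$$0\le\|mx+p-p_i\|^2-\|mx\|^2+\|p\|^2-\|p_i\|^2=2\langle mx+p,\;p-p_i\rangle .$$
Averaging over $i$ gives $\langle mx+p,\;p-x\rangle\ge0$. Since $mx+p=(m+1)p-m(p-x)$, we get
$$m\|p-x\|^2\le(m+1)\langle p,\;p-x\rangle\le(m+1)\,\|p\|\,\|p-x\| .$$
If $p=x$ there is nothing to prove. Otherwise, divide by $m\|p-x\|$. □

### 4.2 Enumeration algorithm

We do not know the optimal center, so we try every tuple.

> AllCentroids$(P,k,m)$:
>
> 1. For every $S\in P^m$, compute $x=\mathrm{avg}(S)$ and a set $C_x$ of $k$ points of $P$ nearest to $x$.
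> 2. Output the set $C_x$ with the smallest $\mathrm{cost}(C_x,x)$.

**Theorem 4.2 (Main Theorem)** *Let $m=\lceil3/\epsilon\rceil$ for the Mean version, and $m=\lceil1/\epsilon\rceil$ for the Center and Median versions. Then AllCentroids returns a $(1+\epsilon)$-approximation in time $O(n^{m+1}d)$. Thus all three Densest-kPoints problems have deterministic $(1+\epsilon)$-approximation algorithms with running time $n^{O(1/\epsilon)}d$.*

**Proof.** Let $C^*$ be an optimal set and $c^*$ its optimal center. By Lemma 4.1, some enumerated $x$ has $\|p-x\|\le(1+\frac1m)\|p-c^*\|$ for all $p\in P$. So moving the center from $c^*$ to $x$ multiplies the Center and Median costs by at most $1+\frac1m$, and the Mean cost by at most $(1+\frac1m)^2\le1+\frac3m$. Since $C_x$ consists of the $k$ points nearest to $x$, the output $C$ satisfies
$$\mathrm{var}(C)\le\mathrm{cost}(C_x,x)\le\mathrm{cost}(C^*,x)\le(1+\epsilon)\,\mathrm{cost}(C^*,c^*)=(1+\epsilon)\mathrm{OPT}.$$

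The $n^m$ centroids are generated with running sums in total time $O(n^md)$. For each one, we compute $n$ distances in time $O(nd)$ and select the $k$ smallest in time $O(n)$ [5]. □

This completes the proof of Theorem 4.4 of [6], with the Median exponent lowered from $O(1/\epsilon^4)$ to $\lceil1/\epsilon\rceil+1$.

**Remark 4.3** By Lemma 4.1, the centroids form a $(1+\epsilon)$-collection of size at most $n^{\lceil1/\epsilon\rceil}$. This matches the lower bound quoted in Section 2.2 up to a constant factor in the exponent.

**Remark 4.4** The factor in Lemma 4.1 is best possible for every $m$. Take $P=\{0,1\}\subseteq\Re$ and $c=\frac1{m+1}$. A centroid $x$ is either $0$, in which case $|1-x|=(1+\frac1m)|1-c|$, or at least $\frac1m$, in which case $|x|\ge(1+\frac1m)|c|$.

### 4.3 Sampling algorithm

For large $k$, faster randomized algorithms for the Mean and Median versions are given in [6] (Theorems 4.6 and 4.7 there). To recover them, we run the same algorithm on random tuples. The analysis is the variance computation of [7], with weights in the style of Weiszfeld [14] for the Median version.

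Fix an optimal pair $C^*,c^*$, and call $S\in P^m$ *good* if $\mathrm{cost}(C^*,\mathrm{avg}(S))\le(1+\frac2m)\mathrm{OPT}$.

**Lemma 4.5** *There are at least $\frac12(k/b)^m$ good tuples, where $b=1$ for the Mean version and $b=m+1$ for the Median version.*

**Proof.** If $\mathrm{OPT}=0$, every tuple from $C^*$ is good, so assume $\mathrm{OPT}>0$. Give the points of $C^*$ weights $w_p>0$, with sum $W$ and weighted centroid $g$. Expanding squares,
$$F(y):=\sum_{p\in C^*}w_p\|p-y\|^2=F(g)+W\|y-g\|^2 .$$
Draw $m$ points of $C^*$ independently with probabilities $w_p/W$, and let $x$ be their centroid. Independence gives $\mathbf E[W\|x-g\|^2]=F(g)/m$. By Markov's inequality, with probability at least $\frac12$,
$$F(x)\le\Big(1+\frac2m\Big)F(g)\le\Big(1+\frac2m\Big)F(c^*). \tag{1}$$
It suffices to choose weights with $w_p/W\le b/k$ for which (1) makes the tuple good, since each tuple then has probability at most $(b/k)^m$.

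For the Mean version, take $w_p=1$.

For the Median version, take $1/w_p=\|p-c^*\|+\frac{\mathrm{OPT}}{mk}$. Then $F(c^*)\le\mathrm{OPT}$ and $\sum_p1/w_p=(1+\frac1m)\mathrm{OPT}$. By the AM–GM inequality and (1),
$$\sum_{p\in C^*}\|p-x\|\le\frac12\Big(F(x)+\sum_{p\in C^*}\frac1{w_p}\Big)\le\Big(1+\frac2m\Big)\mathrm{OPT}.$$
Finally, $w_p\le mk/\mathrm{OPT}$, and $W\ge k^2/\sum_p(1/w_p)$ by Cauchy–Schwarz. Hence $w_p/W\le(m+1)/k$. □

Now let $m=\lceil2/\epsilon\rceil$ and $0<\delta\le\frac12$. Run AllCentroids on only $T=\lceil2(bn/k)^m\ln\frac1\delta\rceil$ independent uniform tuples from $P^m$, each taking time $O((n+m)d)$. By Lemma 4.5, the probability that none is good is at most $\exp(-\frac T2(\frac{k}{bn})^m)\le\delta$. A good tuple yields a $(1+\epsilon)$-approximation as in the proof of Theorem 4.2. We have proved:

**Theorem 4.6** *Let $k\ge\lambda n$ for a constant $\lambda>0$. With probability at least $1-\delta$, the sampling algorithm returns a $(1+\epsilon)$-approximation. It takes time $2^{O(1/\epsilon)}nd\log\frac1\delta$ for the Mean version and $(2/\epsilon)^{O(1/\epsilon)}nd\log\frac1\delta$ for the Median version.*

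If instead $k=\Omega(\frac{n\log t}{t})$ and $\epsilon=1/\log t$, then $(bn/k)^m=2^{O(\log^2t)}$ in both versions. This is within the factors $2^{O(t)}$ and $2^{O(t^4)}$ of Theorem 4.7 of [6].

## 5 Conclusion and Future Work

One exchange shows that averages of $m$ input points can stand in for any center, at a loss of at most a factor $1+\frac1m$ in each distance. This proves the approximation theorem of [6] for all three cost functions at once, without random sampling, enclosing balls, recurrences or grids.

We leave two questions. The best exponent of $n$ for $(1+\epsilon)$-collections lies between roughly $\frac1{16\epsilon}$ and $\frac1\epsilon$. What is the right constant? And can a sharper count of good tuples bring the sampling algorithm for the Median version down to $2^{O(1/\epsilon)}$ trials?
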